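# Reconstructing Markov processes from anonymous and unordered experiments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph reconstruction; Random walk; Markov process; Local times; Profiles

**Abstract.** An observer follows a random walk and reports only its *tally*: how many states were visited once, how many twice, and so on. A tally contains neither the names of the states nor the order of the visits. We prove that the distributions of tallies nevertheless determine every connected, locally finite graph together with its starting vertex, up to isomorphism. For a recurrent reversible process they also determine all transition probabilities.

Walks of polynomial length suffice for balls in bounded-degree graphs and for finite planar graphs. Walks of length $n^{O(\log n)}$ suffice for all graphs on $n$ vertices. In particular, for bounded degree, the ball of radius $r$ can be reconstructed from $2^{2^{O(r)}}$ tallies of length $2^{O(r)}$. Up to the constants in the exponents, this matches the lower bounds that Micali and Zhu proved for observers who do remember the order.

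## 1. Introduction

Micali and Zhu [11] showed that independent observers can reconstruct a graph from random walks without agreeing on names for its vertices. Their observers do, however, remember the order of events. The reconstruction depends on this, because two consecutive entries of a record exhibit an edge.

We ask what is left when the order is taken away as well. The record is then a bare list of multiplicities, and no transition can be read from it. We show that the whole graph can still be recovered.

### 1.1. Our model

**The Markov model.** A *process* consists of a countable set of states, a starting state $v$, and irreducible transition probabilities $p(u,u')$ under which each state has finitely many neighbors. We assume *reversibility*: some positive function $\mu$ satisfies $\mu(u)p(u,u')=\mu(u')p(u',u)$.

The main case is the simple random walk on a connected simple graph $G$, finite or infinite, for which $\mu$ is the degree. The ball $B(v,r)$ is the subgraph induced by the states within distance $r$ of $v$. All isomorphisms must preserve the starting state.

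**The observation model.** The *tally* of a walk $v=v_0\to\cdots\to v_\ell$ is the multiset of its nonzero visit counts. It is a partition of $\ell+1$, and we call $\ell$ its *length*. We write $\mathcal T_\ell$ for the distribution of the tally of a random walk of length $\ell$.

**Example.** The walk $v\to a\to b\to a\to c\to a\to v$ has tally $\{3,2,1,1\}$. In the model of [11], its record would be the *anonymous experiment* $1\to2\to3\to2\to4\to2\to1$, in which states are numbered by first appearance.

**Rationale.** The tally is exactly the part of a trajectory that survives both renaming the states and shuffling the times. It is what one gets by inspecting unlabeled counters after a run, or from a log whose identifiers and timestamps have been removed.

One might expect it to reveal little beyond the stationary probabilities. On a finite regular graph, for instance, all the counts of a long walk are nearly equal, and nothing tells us how to match the counts of one run with those of another.

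### 1.2. Our results for the basic reconstruction problem

The basic problem ignores all costs.

*Can two non-isomorphic graphs produce the same distribution $\mathcal T_\ell$ for every $\ell$?*

They cannot.

**Theorem 1.** *Suppose that two processes have the same distribution $\mathcal T_\ell$ for every $\ell$. Then there is an isomorphism between their transition graphs that preserves every product $p(u,u')p(u',u)$. If one of the processes is recurrent, in particular if it is finite, this isomorphism preserves every transition probability.*

Thus the reconstructability result of [11] holds without any order. For recurrent reversible processes we also recover the weights, a problem that [11] left open for ordered experiments.

### 1.3. Our results for the refined reconstruction problem

Next we ask how long the walks must be. A graph is *$D$-degenerate* if every nonempty finite subgraph has a vertex of degree at most $D$. Trees are $1$-degenerate, planar graphs are $5$-degenerate, and graphs of maximum degree $d$ are $d$-degenerate.

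**Theorem 2.** *Let $(G,v)$ and $(G',v')$ be $D$-degenerate graphs of maximum degree at most $d$, where $d\ge2$. Let $n$ be the number of vertices of $B^G(v,r)$. If $B^G(v,r)$ and $B^{G'}(v',r)$ are not isomorphic, then $\mathcal T_\ell\ne\mathcal T'_\ell$ for some $\ell\le(nd)^{O(D)}$.*

Here and below, the constants hidden by $O(\cdot)$ in a theorem are absolute. In terms of samples, the result reads as follows.

**Theorem 2′.** *Let $G$ have maximum degree at most $d$, and let $r\ge1$ and $\delta\le\frac12$. Then $B(v,r)$ can be reconstructed with probability at least $1-\delta$ from $2^{d^{O(dr)}}\log\frac1\delta$ independent tallies, each of length at most $d^{O(dr)}$.*

For constant $d$, this is $2^{2^{O(r)}}$ tallies of length $2^{O(r)}$. Theorems 2 and 3 of [11] show that reconstruction from anonymous experiments requires length $2^{\Omega(r)}$ on binary trees, and $2^{2^{\Omega(r)}}$ experiments on ternary trees. A tally is a function of an anonymous experiment, so both lower bounds apply here. At the scale of those bounds, forgetting the order costs nothing.

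For finite graphs we can drop the sparsity assumption.

**Theorem 3.** *If $(G,v)$ and $(G',v')$ are non-isomorphic connected graphs on at most $n$ vertices, then $\mathcal T_\ell\ne\mathcal T'_\ell$ for some $\ell\le n^{O(\log n)}$.*

### 1.4. Limits of these results: a quick summary

**Reversibility cannot be dropped.** Consider a chain on $\{v,1,2,3\}$. From $v$ it jumps to a uniform element of $\{1,2,3\}$. From any other state it returns to $v$ with probability $\frac12$, and otherwise moves according to the doubly stochastic matrix
$$\frac1{15}\begin{pmatrix}2&7&6\\9&5&1\\4&3&8\end{pmatrix}.$$
Transposing this matrix gives a non-isomorphic chain. Reversing every maximal stretch of a walk inside $\{1,2,3\}$ shows that the two chains have the same tally distributions. Reversals of this kind are studied in [14].

**Recurrence cannot be dropped from the last sentence of Theorem 1.** On the $3$-regular tree, compare the simple random walk with the walk that steps toward a fixed end with probability $\frac23$, and to each other neighbor with probability $\frac16$. The second is a Doob transform of the first. It multiplies the probability of a walk by the value, at its endpoint, of a harmonic function whose mean on every sphere around $v$ is $1$. Averaging over the automorphisms that fix $v$ shows that the tally distributions agree.

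**What remains open.** Our bounds concern the length and number of experiments, and we do not obtain an efficient reconstruction algorithm. Our polynomials are much larger than the length, linear in the number of edges, that suffices with order [11]. We also do not know whether the bound of Theorem 3 can be made polynomial.

### 1.5. Related work

**Order without names.** This is the model of [11], later used for graph embeddings [9]. The reconstruction in [11] treats each experiment as a test for one specified subgraph. A tally specifies no subgraph, and our proofs use a different method.

Other ordered records have also been studied. Return times to the starting vertex do not determine even a tree [2]. Nguyen [12] found how many random vertex colors are needed for the observed color sequence to determine a finite graph.

**Names without order.** Inference from the sets of named states that paths visit is studied in [7,15]. Closest to our work, Pemmasani [14] characterizes the generators on a given finite state set that have the same law of occupation times. In that setting each occupation time is attached to a known state. Here we see only a mixture over all labelings and over all possible sets of visited states. The difficulty is to undo this mixture.

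**Neither names nor order.** For independent samples, the tally is known as the profile or fingerprint. Its laws determine the sampled distribution up to renaming [10], and it is the basic statistic for estimating symmetric properties [13,16]. To our knowledge, it was not known to determine the graph underlying a random walk.

**Borrowed tools.** Lemma 3.1 is a generating-function form of the local-time formulas of Brydges, van der Hofstad and König [3] and of Huang, Kious, Sidoravicius and Tarrès [8]. We derive it from last-exit trees, as in [8]. The quadratic form in its exponent is the one in the Donsker–Varadhan rate function [4]. We also use Gaussian windows, as in [6], and fingerprints of matrices by random vectors, as in [5]. The main new steps are the separation lemma (Lemma 3.4) and the isolation lemma (Lemma 5.1).

### 1.6. Roadmap

Section 2 fixes notation. Section 3 proves the separation lemma and deduces Theorem 1. Sections 4 and 5 deduce Theorems 2 and 3 from the same lemma.

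## 2. Notation

We compare two processes, and mark the objects of the second with primes. For complex vectors, $|y|$ is the Euclidean norm, $y\cdot z=\sum_iy_iz_i$, and $y^z=\prod_iy_i^{z_i}$. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for $\sqrt{-1}$. For a real symmetric matrix $A$, let $q_A(y)=y\cdot Ay$, with no complex conjugation.

**Symmetrized weights.** Put $a(u,u')=\sqrt{p(u,u')p(u',u)}$. Reversibility gives $p(u,u')=a(u,u')\sqrt{\mu(u')/\mu(u)}$. Hence
$$\Pr[v_0\to\cdots\to v_\ell]=\sqrt{\mu(v_\ell)/\mu(v_0)}\ \prod_{j=1}^{\ell}a(v_{j-1},v_j).\tag{2.1}$$

**Frames and views.** A *$k$-frame* is an injective map $\sigma$ from $[k]$ to the states whose image contains $v$ and induces a connected subgraph. There are finitely many $k$-frames. The *matrix* of $\sigma$ is $A^\sigma=(a(\sigma(i),\sigma(j)))_{i,j}$, its *origin* is $o(\sigma)=\sigma^{-1}(v)$, and its *view* is the pair $(A^\sigma,o(\sigma))$.

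The matrix $A^\sigma$ is symmetric, has entries in $[0,1]$, and is similar to a substochastic matrix. Its operator norm is therefore at most $1$.

**Active matrices.** Fix $k\ge2$. For each $k\times k$ matrix $A$, consider the quadratic form
$$\sum_{\sigma:\,A^\sigma=A}\ \sum_{b=1}^k\sqrt{\mu(\sigma(b))/\mu(v)}\ \,y_{o(\sigma)}\,y_b .$$
Subtract the corresponding form of the second process, and write the difference as
$$R_A(y)=\sum_{o\le b}c_{ob}\,y_oy_b,\qquad \|R_A\|=\sum_{o\le b}|c_{ob}|.$$
We call $A$ *active* if $R_A\neq0$, and denote the finite set of active matrices by $\mathcal A_k$. Note that $c_{oo}$ is the difference between the numbers of frames with view $(A,o)$ in the two processes.

**Claim 2.1.** *Let $n=|B(v,r)|$. Suppose that $p(v,v)=p'(v',v')$ and that $\mathcal A_k$ is empty for $2\le k\le n+1$. Then there is an isomorphism $B(v,r)\to B'(v',r)$ that carries $a$ to $a'$.*

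**Proof.** The two processes have the same views of each size $k\le n+1$. Suppose that $B'(v',r)$ has more than $n$ vertices. Its first $n+1$ vertices in breadth-first order give a view in which every index is within distance $r$ of the origin. The first process has no such view, so $|B'(v',r)|\le n$.

Now take a frame onto $B(v,r)$, and a frame of the second process with the same view. The image of the latter consists of $n$ vertices of $B'(v',r)$, so it is the whole ball. □

**Tameness.** We call $\mathcal A_k$ *$K$-tame* if

- $k\le K$ and $|\mathcal A_k|\le e^K$;
- every nonzero entry of every $A\in\mathcal A_k$ is at least $1/K$;
- $e^{-K}\le\|R_A\|\le e^K$ for every $A\in\mathcal A_k$.

Throughout, $K$ is at least a sufficiently large absolute constant $K_0$. We use this without comment to absorb numerical factors.

## 3. Theorem 1: reconstructability without order

### 3.1. The intuition

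We collect the probabilities of all tallies with $k$ parts into one power series. At the point $(ty_1^2,\dots,ty_k^2)$, with $t$ large, a frame with matrix $A$ contributes roughly $e^{tq_A(y)}$ to this series. The difference between the series of the two processes is thus a sum of such exponentials, one for each active matrix. We must show that they cannot cancel.

One could look for a point $y$ at which a single term dominates. However, there may be $k!$ or more terms, and the numbers $q_A(y)$ may be exponentially close. This would require exponentially large $t$, and hence exponentially long walks.

The *vectors* $Ay$ are much easier to keep apart. When $y$ moves in an imaginary direction, the term of $A$ oscillates with frequency proportional to $Ay$. Averaging against a Gaussian window then selects one frequency and suppresses the rest.

### 3.2. An exact formula

Fix $k\ge2$. For $\lambda\in\mathbb Z_{\ge1}^k$, let $\operatorname{sym}(\lambda)$ be the number of coordinate permutations that fix $\lambda$. Regarding $\lambda$ also as a multiset, define
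$$F(x)=\sum_{\lambda\in\mathbb Z_{\ge1}^k}\operatorname{sym}(\lambda)\,\mathcal T_{\lambda_1+\dots+\lambda_k-1}(\lambda)\prod_{i=1}^k\frac{x_i^{\lambda_i-1}}{(\lambda_i-1)!}.$$
Since $\operatorname{sym}(\lambda)\le k!$, this is an entire function. Let $F'$ be the series of the second process. For a parameter $t\ge1$, put
$$\Delta(y)=y_1\cdots y_k\cdot(F-F')(ty_1^2,\dots,ty_k^2).$$

Suppose that the tally distributions agree at all lengths at most $\ell$. Then every monomial of $F-F'$ has degree greater than $\ell-k$. Using $|y_1\cdots y_k|\le e^{|y|^2}$, we obtain for all $y\in\mathbb C^k$
$$|\Delta(y)|\le e^{|y|^2}\,k!\sum_{j>\ell-k}\frac{(t|y|^2)^j}{j!}\le k!\,2^{k-\ell}e^{3t|y|^2}.\tag{3.1}$$

Let $T$ range over the spanning trees of the support graph of $A$. Write $A(T)$ for the product of the entries of $A$ on the edges of $T$, and $\deg_T$ for the degree vector of $T$. Put
$$z=z(T,o,b)=e_o+e_b+\deg_T-2\cdot\mathbf 1,\qquad H_A(y,\varphi)=\sum_{i,j}A_{ij}y_iy_j\bigl(1-\cos(\varphi_i-\varphi_j)\bigr).$$
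The coordinates of $z$ are integers, are at least $-1$, and sum to $0$. Integrals in $\varphi$ are taken against the uniform probability measure on $[-\pi,\pi]^k$.

**Lemma 3.1.** *We have $\Delta(y)=\sum_{A\in\mathcal A_k}e^{tq_A(y)}g_A(y)$, where $g_A$ is the entire function*
$$g_A(y)=\sum_{o\le b}c_{ob}\,y_oy_b\sum_TA(T)\,y^{\deg_T-\mathbf 1}\int e^{-tH_A(y,\varphi)}\cos(z\cdot\varphi)\,d\varphi .$$

**Proof.** For a walk $Q$ on $[k]$, let $N_i$ be its number of visits to $i$, and let $A(Q)$ be the product of the entries of $A$ along its steps. Define
$$U^A_{ob}(x)=\sum_QA(Q)\prod_i\frac{x_i^{N_i-1}}{(N_i-1)!},$$
where $Q$ runs over the walks from $o$ to $b$ that visit all of $[k]$.

A walk of the process with tally $\lambda$ admits exactly $\operatorname{sym}(\lambda)$ frames $\sigma$ onto its range for which each $\sigma(i)$ is visited $\lambda_i$ times. Therefore, by (2.1),
$$F(x)=\sum_\sigma\sum_b\sqrt{\mu(\sigma(b))/\mu(v)}\ U^{A^\sigma}_{o(\sigma)b}(x).\tag{3.2}$$

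To compute $U^A_{ob}$, we encode $Q$ as follows. The last exits from the vertices other than $b$ form a spanning tree $T$ directed toward $b$. For each $i$, list in order the destinations of the remaining $N_i-1$ exits from $i$. The bijection underlying the BEST theorem [1] states that a tree and a collection of lists come from a walk from $o$ to $b$ exactly when, taken together, they have out-degree minus in-degree equal to $e_o-e_b$. The walk is then unique.

Let $m_{ij}$ count the occurrences of $j$ in the list of $i$, and put $(\operatorname{div}m)_i=\sum_j(m_{ij}-m_{ji})$. The directed tree has out-degree minus in-degree equal to $2\cdot\mathbf 1-\deg_T-2e_b$. So the balance condition reads $\operatorname{div}m=z$. A given $m$ corresponds to $\prod_i(N_i-1)!/\prod_{i,j}m_{ij}!$ collections of lists, whence
$$U^A_{ob}(x)=\sum_TA(T)\sum_{m:\ \operatorname{div}m=z}\ \prod_{i,j}\frac{(A_{ij}x_i)^{m_{ij}}}{m_{ij}!}.$$

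Substitute $x_i=ty_i^2$, assuming by continuity that all $y_i\ne0$. The last product becomes $y^z\prod_{i,j}(tA_{ij}y_iy_j)^{m_{ij}}/m_{ij}!$. Write the indicator of $\operatorname{div}m=z$ as $\int e^{\mathrm i(\operatorname{div}m-z)\cdot\varphi}d\varphi$, and sum over all $m$. Since $A$ is symmetric, this gives
$$U^A_{ob}(x)=e^{tq_A(y)}\sum_TA(T)\,y^z\int e^{-tH_A(y,\varphi)}\cos(z\cdot\varphi)\,d\varphi.$$
This expression is symmetric in $o$ and $b$. Insert it into (3.2), subtract the second process, and multiply by $y_1\cdots y_k$. □

### 3.3. Two estimates

In this subsection $\mathcal A_k$ is $K$-tame, $A\in\mathcal A_k$, and $y^0\in[1,K]^k$ is a real point. Note that $|y^0|\le K^{3/2}$. The first estimate bounds $g_A$ everywhere. The second shows that near $y^0$ it is close to a positive multiple of $R_A$.

**Lemma 3.2.** *If $s\ge0$ and $|y-y^0|\le s+\frac14$, then $|g_A(y)|\le\exp(K^2+K^4ts^2)$.*

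**Proof.** If $s\le\frac14$, each $y_i$ has argument in $[-\pi/6,\pi/6]$, and so $\operatorname{Re}H_A\ge0$. If $s>\frac14$, then $|y|\le5K^{3/2}s$, and so $|H_A|\le2|y|^2\le50K^3s^2$. In both cases each integral in $g_A$ has modulus at most $\exp(50K^3ts^2)$.

There are at most $K^K$ trees. Each monomial $y_oy_by^{\deg_T-\mathbf 1}$ has degree $k$, so its modulus is at most $(K+1+s)^K\le(2K)^Ke^{1+s^2}$. Finally, $A(T)\le1$ and $\|R_A\|\le e^K$. Multiplying these bounds proves the lemma. □

**Lemma 3.3.** *Suppose that $1\le t\le e^{K^2}$. There is a real number $M\ge e^{-3K^3}$ such that, whenever $|y-y^0|\le K^{-5}$,*
$$\bigl|g_A(y)/M-R_A(y)\bigr|\le\frac{|R_A(y)|}K+\frac{K^{12}}t\,\|R_A\|.$$

**Proof.** Let $X(\varphi)=tH_A(y^0,\varphi)\ge0$ and $Z=\int e^{-X}d\varphi$. On the box $|\varphi_i|\le1/(K^2t)$ we have $X\le1$. Hence
$$Z\ge e^{-1}(\pi K^2t)^{-K}\ge e^{-2K^3}.$$
Let $\mathbb E$ denote expectation under the density $e^{-X}/Z$. Since $\mathbb Ee^X=1/Z$, Jensen's inequality gives
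$$\mathbb Ee^{\theta X}\le e^{2K^3\theta}\qquad(0\le\theta\le1).\tag{3.3}$$

Put $\theta=3K^{-5}$. We have $|y_iy_j-y^0_iy^0_j|\le\theta y_i^0y_j^0$, and therefore $|tH_A(y,\varphi)-X|\le\theta X$. By (3.3),
$$\Bigl|\frac1Z\int e^{-tH_A(y,\varphi)}d\varphi-1\Bigr|\le\mathbb Ee^{\theta X}-1\le\frac7{K^2}.\tag{3.4}$$

Next we remove the factor $\cos(z\cdot\varphi)$. The number $z\cdot\varphi$ is a sum of at most $k$ differences $\varphi_i-\varphi_j$. By connectivity, it is also a sum of at most $k^2$ such differences along edges of $A$. Every edge satisfies
$$|1-e^{\mathrm i(\varphi_i-\varphi_j)}|^2=2\bigl(1-\cos(\varphi_i-\varphi_j)\bigr)\le KX/t.$$
The triangle inequality then gives $1-\cos(z\cdot\varphi)\le K^5X/t$. Using $X\le K^3e^{X/K^3}$ and (3.3), we find
$$\frac1Z\int\bigl|e^{-tH_A(y,\varphi)}\bigr|\bigl(1-\cos(z\cdot\varphi)\bigr)d\varphi\le\frac{K^5}t\,\mathbb E\bigl[Xe^{\theta X}\bigr]\le\frac{K^9}t.\tag{3.5}$$

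Let $\tau(y)=\sum_TA(T)y^{\deg_T-\mathbf 1}$ and $M=\tau(y^0)Z$. Then $M\ge K^{-K}e^{-2K^3}\ge e^{-3K^3}$. Each monomial of $\tau(y)$ is within relative error $2K^{-4}$ of its positive value at $y^0$.

By (3.5), replacing every $\cos(z\cdot\varphi)$ by $1$ changes $g_A(y)$ by at most $2(K+1)^2\|R_A\|MK^9/t$. After this replacement, $g_A(y)$ becomes
$$R_A(y)\,\tau(y)\int e^{-tH_A(y,\varphi)}d\varphi .$$
By (3.4), this is within relative error $1/K$ of $MR_A(y)$. □

### 3.4. A separation lemma

The next lemma says that short walks distinguish the two processes as soon as one active matrix stands apart from each of the others, either in size or in frequency.

**Lemma 3.4.** *Let $\mathcal A_k$ be $K$-tame, and let $e^{-K}\le\gamma\le1/K$. Let $A^*\in\mathcal A_k$, let $y^*\in\mathbb C^k$ be within distance $K^{-6}$ of a point $y^0\in[1,K]^k$, and let $\zeta\in\mathbb C$ have modulus $1$. Suppose that for every other $A\in\mathcal A_k$, the matrix $C=A-A^*$ satisfies one of the following:*

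*(a) $\operatorname{Re}q_C(y^*)\le-1/K$;*

*(b) $\operatorname{Re}q_C(y^*)\le0$, and $\zeta Cy^*$ is a purely imaginary vector of norm at least $\gamma$.*

*Then $\mathcal T_\ell\ne\mathcal T'_\ell$ for some $\ell\le\gamma^{-80}$.*

**Proof.** Set $t=\gamma^{-70}\le e^{K^2}$ and $\beta=K^6$. Write $R=R_{A^*}$.

*Step 1: choosing the window.* Some coefficient of $R$ satisfies $|c_{ob}|\ge\|R\|/K^2$. With $\varepsilon=\gamma^{12}$, the second difference
$$R(y^*+\varepsilon e_o+\varepsilon e_b)-R(y^*+\varepsilon e_o)-R(y^*+\varepsilon e_b)+R(y^*)$$
has modulus at least $\varepsilon^2|c_{ob}|$. So one of these four points, which we call $\hat y$, satisfies
$$|\hat y-y^*|\le2\gamma^{12},\qquad|R(\hat y)|\ge\gamma^{27}\|R\|.\tag{3.6}$$
Note that $|\hat y|\le2K^{3/2}$. Writing $y=\hat y+\zeta\xi$, define
$$J=\int_{\mathbb R^k}\Delta(y)\,e^{-tq_{A^*}(y)-\beta t\,\xi\cdot\xi}\,d\xi .$$
By Lemma 3.1, $J=\sum_{A\in\mathcal A_k}J_A$, where
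$$J_A=\int_{\mathbb R^k}g_A(y)\,e^{tq_{A-A^*}(y)-\beta t\,\xi\cdot\xi}\,d\xi .$$
We shall repeatedly use $\int_{\mathbb R^k} e^{-t|\xi|^2}d\xi\le1$.

*Step 2: the term of $A^*$ survives.* For $|\xi|\le\gamma^{30}$ we have $|y-y^0|\le K^{-5}$ and $|R(y)-R(\hat y)|\le3\gamma^{29}\|R\|$. Also $K^{12}/t\le\gamma^{58}$. By Lemma 3.3 and (3.6), the ratio $g_{A^*}(y)/(MR(\hat y))$ is within $\frac12$ of $1$ on this ball.

The ball contains the cube $|\xi_i|\le1/t$, on which $\beta t|\xi|^2\le1$. Its contribution to $J_{A^*}$ therefore has modulus at least
$$\tfrac12\,M\,|R(\hat y)|\,e^{-1}t^{-K}\ge e^{-4K^3}.$$
By Lemma 3.2 with $s=|\xi|$, the rest of $\mathbb R^k$ contributes at most
$$e^{K^2}\int_{|\xi|>\gamma^{30}}e^{-2t|\xi|^2}d\xi\le\exp(K^2-\gamma^{-10}).$$

*Step 3: the other terms are suppressed.* Let $A\neq A^*$ and $C=A-A^*$, so that $C$ has operator norm at most $2$. Write $\zeta C\hat y=f+\mathrm ih$ with $f,h\in\mathbb R^k$. Then
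$$q_C(\hat y+\zeta\xi)=q_C(\hat y)+2(f+\mathrm ih)\cdot\xi+\zeta^2q_C(\xi).$$

Let $\eta\in\mathbb R^k$ satisfy $|\eta|\le\frac18$. We evaluate the integrand of $J_A$ at $\xi+\mathrm i\eta$, with $\xi$ real. By Lemma 3.2 with $s=|\xi|$, the logarithm of its modulus is at most
$$K^2+t\Bigl(\operatorname{Re}q_C(\hat y)+2f\cdot\xi-2h\cdot\eta+(K^4+2-\beta)|\xi|^2+(2+\beta)|\eta|^2\Bigr).$$
Since $2f\cdot\xi\le2|f|^2/\beta+\beta|\xi|^2/2$, this is at most $K^2+t\Lambda-t|\xi|^2$, where
$$\Lambda=\operatorname{Re}q_C(\hat y)+2|f|^2/\beta-2h\cdot\eta+2\beta|\eta|^2.$$
The integrand is entire, and this Gaussian decay is uniform in $\eta$. By Cauchy's theorem, we may move the domain of integration to $\mathbb R^k+\mathrm i\eta$. Hence $|J_A|\le e^{K^2+t\Lambda}$ for every such $\eta$.

By (3.6), we have $|q_C(\hat y)-q_C(y^*)|\le\gamma^{10}$ and $|C\hat y-Cy^*|\le4\gamma^{12}$. We now choose $\eta$.

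- In case (a), take $\eta=0$. Since $|f|\le4K^{3/2}$,
$$\Lambda\le-1/K+\gamma^{10}+32K^{-3}\le-\gamma^9.$$
- In case (b), we have $|f|\le4\gamma^{12}$ and $|h|\ge0.9\gamma$. Take $\eta=\gamma h/(2\beta|h|)$. Since $\beta\le\gamma^{-6}$,
$$\Lambda\le\gamma^{10}+32\gamma^{24}-0.4\,\gamma^2/\beta\le-\gamma^9.$$

So the terms other than $J_{A^*}$ have total modulus at most $\exp(K+K^2-\gamma^{-61})$. Together with Step 2 and $1/\gamma\ge K$, this yields
$$|J|\ge e^{-5K^3}.\tag{3.7}$$

*Step 4: long walks cannot account for $J$.* Suppose that the tally distributions agree at all lengths up to $\ell=\gamma^{-80}$. We have $|q_{A^*}(y)|\le|y|^2\le8K^3+2|\xi|^2$. By (3.1),
$$|J|\le k!\,2^{k-\ell}\int_{\mathbb R^k}e^{4t|y|^2-\beta t|\xi|^2}d\xi\le k!\,2^{k-\ell}e^{32K^3t}.$$
Since $K^3t\le\gamma^{-73}$, this contradicts (3.7). ■

### 3.5. Proof of Theorem 1

Suppose that some $\mathcal A_k$ is nonempty. Choose $y^*\in[1,2]^k$ outside the kernels of the finitely many differences between distinct active matrices. Let $A^*$ maximize $q_A(y^*)$ over $\mathcal A_k$, and put $\zeta=\mathrm i$.

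For all large $K$, the family $\mathcal A_k$ is $K$-tame, and every other active matrix satisfies (b) with $\gamma=1/K$. Lemma 3.4 then shows that the tally distributions differ, contrary to the hypothesis. So every $\mathcal A_k$ is empty.

The value $p(v,v)$ is determined by $\mathcal T_1$. Claim 2.1 now provides, for every $r$, an isomorphism of the $r$-balls that preserves $a$. There are finitely many for each $r$, and each restricts to one for $r-1$. By König's lemma, there is an isomorphism of the whole transition graphs that preserves $a$. This proves the first assertion.

Identify the two state spaces through this isomorphism, and let $\psi=\sqrt{\mu'/\mu}$. Then $p'(u,u')=p(u,u')\psi(u')/\psi(u)$. Summing over $u'$ shows that $\psi$ is a positive harmonic function for $p$. If, say, $p$ is recurrent, then $\psi$ is constant, and so $p'=p$. ■

## 4. Theorem 2: polynomial length for sparse graphs

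We repeat the argument of Section 3.5 while keeping track of $K$. The key point is that two sparse matrices differ in a sparse row. There are few such rows, even though there may be exponentially many matrices.

### 4.1. Graphs are tame

**Claim 4.1.** *For simple random walks on two graphs of maximum degree at most $d$, where $d\ge2$, the family $\mathcal A_k$ is $K$-tame for every $K\ge(kd)^3$.*

**Proof.** A connected $k$-set containing $v$ is the range of a walk of length $2(k-1)$ from $v$. Each graph therefore has at most $k!\,d^{2k}$ frames. It follows that both $|\mathcal A_k|$ and $\|R_A\|$ are at most $2k!\,d^{2k}\cdot k\sqrt d\le e^K$. The nonzero entries of a frame matrix have the form $(\deg u\deg u')^{-1/2}\ge1/d$.

It remains to bound a nonzero coefficient $c_{ob}$ from below. Fix a simple path between $o$ and $b$ in the support of $A$, and let $\alpha\in(0,1]$ be the product of the entries along it. For $o=b$ the path is trivial and $\alpha=1$.

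By (2.1), multiplying any summand of $c_{ob}$ by $\alpha$ gives, up to sign, the probability of following a copy of this path in one of its two directions. That probability is an integer multiple of $(d!)^{-k}$. Hence $|c_{ob}|\ge(d!)^{-k}\ge e^{-K}$. □

### 4.2. Proof of Theorem 2

By Claim 2.1, $\mathcal A_k$ is nonempty for some $k$ with $2\le k\le n+1$.

Let $C$ be the difference of two distinct active matrices. Its support graph lies in the union of two $D$-degenerate graphs. If it has $s$ non-isolated vertices, it therefore has at most $2Ds$ edges. So some nonzero row of $C$ has at most $4D$ nonzero entries.

Every entry of $C$ is a difference of two elements of $\{0\}\cup\{j^{-1/2}:1\le j\le d^2\}$. There are at most $(d^2+1)^2$ such differences, and the nonzero ones have modulus at least $1/(2d^3)$. The number of possible sparse rows is thus at most
$$S=\bigl(k(d^2+1)^2\bigr)^{4D}.$$

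Put $K=\max\{K_0,5d^3S\}$ and $\gamma=1/K$. By Claim 4.1, $\mathcal A_k$ is $K$-tame. For a uniformly random $y\in[1,2]^k$, the inner product of $y$ with a given nonzero sparse row has modulus less than $\gamma$ with probability at most $4d^3\gamma$. By a union bound, some $y^*\in[1,2]^k$ satisfies $|Cy^*|\ge\gamma$ for all the differences $C$ simultaneously.

Let $A^*$ maximize $q_A(y^*)$ over $\mathcal A_k$, and put $\zeta=\mathrm i$. Every other active matrix satisfies (b). By Lemma 3.4, the tally distributions differ at some length at most $K^{80}=(nd)^{O(D)}$. ■

### 4.3. Proof of Theorem 2′

Let $\ell=d^{O(dr)}$ be the bound of Theorem 2 for $D=d$ and $n\le d^{r+1}$. Every probability in $\mathcal T_1,\dots,\mathcal T_\ell$ is an integer multiple of $(d!)^{-\ell}$, and there are at most $2^{\ell+1}$ such probabilities.

Draw $O\bigl((d!)^{2\ell}(\ell+\log\frac1\delta)\bigr)$ tallies of each length. By Hoeffding's inequality, rounding the empirical frequencies recovers all these probabilities exactly, with probability at least $1-\delta$.

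Now search the connected rooted graphs of maximum degree at most $d$ and radius at most $\ell$ for one with these distributions. One exists, namely $B(v,\ell)$. By Theorem 2, the $r$-ball of any such graph is isomorphic to $B(v,r)$. ■

## 5. Theorem 3: quasi-polynomial length for all finite graphs

For dense graphs the union bound of Section 4 fails, since there are exponentially many possible rows. We use instead the fact that all the matrices involved are relabelings of only two matrices. This lets us isolate *one* of them by a vector of small integers. We then choose a complex point $y^*$ at which no other matrix outweighs the isolated one.

### 5.1. An isolation lemma

A *copy* of an $n\times n$ matrix $W$ is a matrix $(W_{\sigma(i)\sigma(j)})_{i,j}$, where $\sigma$ is a permutation of $[n]$.

**Lemma 5.1.** *Let $n\ge2$, and let $W_1,W_2$ be symmetric $n\times n$ matrices with entries in $\{0,1,\dots,n^2\}$. Let $\mathcal M$ be a nonempty set of matrices, each a copy of $W_1$ or $W_2$. Then there are $E^*\in\mathcal M$ and an integer vector $w$, with $1\le|w|\le n^{O(\log n)}$, such that $Ew\ne E^*w$ for all other $E\in\mathcal M$.*

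Put $N=17n^2$, and let $\mathcal F\subseteq\mathcal M$ be nonempty. Each vector $w\in[N]^n$ divides $\mathcal F$ into nonempty *classes* according to the value of $Ew$. Let $P$ be the largest number of classes that any such $w$ produces.

The idea is as follows. If $P$ is large, some class is small. If $P$ is small, we show that few members of $\mathcal F$ differ from a given one by a matrix of low rank. A random $w$ separates almost all the others from it, so again some class is small.

**Claim 5.2.** *For $E_0\in\mathcal F$ and $s\ge1$, at most $4n^{2s}P$ matrices $E\in\mathcal F$ satisfy $\operatorname{rank}(E-E_0)=s$.*

**Proof.** For each such $E$, fix $W\in\{W_1,W_2\}$ and a permutation $\sigma$ exhibiting $E$ as a copy of $W$. The matrix $C=E-E_0$ is symmetric of rank $s$. So we can also fix a set $I$ of $s$ indices for which $C_{II}$ is invertible, and then
$$C=C_{*I}\,C_{II}^{-1}\,C_{I*},\tag{5.1}$$
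where $*$ stands for all indices. Call $(W,I,\sigma|_I)$ the *key* of $E$. There are at most $2n^{2s}$ keys.

The key determines $C_{II}$. It therefore determines the row vectors
$$\alpha_{j,u}=\bigl(W_{u\,\sigma(i)}-(E_0)_{ji}\bigr)_{i\in I}\ C_{II}^{-1}\qquad(j,u\in[n]).$$
Observe that $\alpha_{j,\sigma(j)}=C_{jI}C_{II}^{-1}$. By (5.1), every vector $w$ satisfies
$$(Cw)_j=\alpha_{j,\sigma(j)}\cdot(Cw)_I .\tag{5.2}$$

Call $w$ *good* for $E$ if $(\alpha_{j,u}-\alpha_{j,\sigma(j)})\cdot(Cw)_I\ne0$ whenever $\alpha_{j,u}\ne\alpha_{j,\sigma(j)}$. The rows of $C_{I*}$ are linearly independent, so this requires at most $n^2$ nonzero linear forms in $w$ not to vanish. A uniform $w\in[N]^n$ is thus good for $E$ with probability at least $1-n^2/N\ge\frac12$. Fix a vector $w$ that is good for at least half of the matrices $E$ under consideration.

Each matrix in this half is determined by its key and the value $Ew$. Indeed, these data give $Cw$. For each $j$, the vector $\alpha_{j,\sigma(j)}$ is then the only one among the $\alpha_{j,u}$ that satisfies (5.2). This gives $C_{*I}$, and symmetry together with (5.1) gives $C$.

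Since $Ew$ takes at most $P$ values, this half has at most $2n^{2s}P$ members. □

**Claim 5.3.** *Some $w\in[N]^n$ produces a class of size at most $\sqrt{|\mathcal F|}$.*

**Proof.** If $P>2\sqrt{|\mathcal F|}$, take the smallest class of a vector that produces $P$ classes.

Otherwise, fix $E_0\in\mathcal F$. A matrix of rank $s$ annihilates a uniform $w\in[N]^n$ with probability at most $N^{-s}$, as one sees by conditioning on the coordinates outside $s$ independent columns. By Claim 5.2, the expected size of the class of $E_0$ is at most
$$1+4P\sum_{s\ge1}17^{-s}=1+\frac P4\le1+\frac{\sqrt{|\mathcal F|}}2 .$$
For $|\mathcal F|\ge4$, this is at most $\sqrt{|\mathcal F|}$. For $|\mathcal F|<4$, it is less than $2$, so some class is a singleton. □

**Proof of Lemma 5.1.** Start with $\mathcal F=\mathcal M$, and repeatedly replace $\mathcal F$ by the class that Claim 5.3 provides. Since $|\mathcal M|\le2\,n!$, after $O(\log n)$ rounds a single matrix $E^*$ remains. We perform at least one round.

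Let $w_0,w_1,\dots$ be the vectors used. Every other $E\in\mathcal M$ has $(E-E^*)w_j\neq0$ for some $j$. The entries of these vectors are integers of modulus less than $L=2n^3N$. Hence $w=\sum_jL^jw_j$ satisfies $(E-E^*)w\ne0$, and $1\le|w|\le n^{O(\log n)}$. ■

### 5.2. Proof of Theorem 3

If one graph has more vertices than the other, it has a walk of length at most $2n$ whose tally has more parts than any tally of the other graph. So assume that both have exactly $n\ge2$ vertices. Let $m$ and $m'$ be their numbers of edges.

Take $k=n$, so that frames are labelings of the whole graph. The two graphs are not isomorphic, so they share no view. Every frame matrix is therefore active. Let $K=c\,n^6$ for a large absolute constant $c$. By Claim 4.1, $\mathcal A_n$ is $K$-tame.

*Fixing the degrees.* Choose one labeling of $G$, with degrees $d^0_1,\dots,d_n^0$. Put $y^0_i=\sqrt{d_i^0}$ and $Y=\operatorname{diag}(y^0)$. If $A\in\mathcal A_n$ comes from a labeled graph with degrees $d_1,\dots,d_n$, then
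$$|y^0|^2-q_A(y^0)=\sum_{\text{edges }\{i,j\}}\Bigl(\sqrt{d_i^0/d_i}-\sqrt{d_j^0/d_j}\Bigr)^2.\tag{5.3}$$
Let $\mathcal A^0$ be the set of active matrices for which (5.3) vanishes. It contains the matrix of the chosen labeling.

Distinct ratios $d_i^0/d_i$ differ by at least $n^{-2}$, and each is at most $n$. So for $A\notin\mathcal A^0$, the quantity (5.3) is at least $1/(4n^5)$.

For $A\in\mathcal A^0$, connectivity forces $d_i^0/d_i$ to be constant. The constant is $1$ for a labeling of $G$ and $m/m'$ for a labeling of $G'$. It follows that $Ay^0=y^0$. It also follows that $m'\,YAY$ is a copy of $m'$ times the adjacency matrix of $G$, or of $m$ times the adjacency matrix of $G'$.

Apply Lemma 5.1 to $\mathcal M=\{m'\,YAY:A\in\mathcal A^0\}$. We obtain $A^*\in\mathcal A^0$ and a vector $w$ such that $m'\,Y(A-A^*)Yw$ is a nonzero integer vector for every other $A\in\mathcal A^0$. For these $A$,
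$$|(A-A^*)Yw|\ge n^{-3}.\tag{5.4}$$

*Choosing the point.* Set
$$\zeta=e^{\mathrm i\pi/4},\qquad\rho=\frac{1}{K^6\,n\,|w|},\qquad y^*=y^0+\zeta\rho\,Yw,\qquad\gamma=\rho\,n^{-3}.$$
Then $|y^*-y^0|\le K^{-6}$ and $\gamma\le1/K$. Moreover, $\log(1/\gamma)=6\log K+O(\log^2n)\le K$ when $c$ is large enough.

We check the hypothesis of Lemma 3.4 for each $C=A-A^*$ with $A\neq A^*$.

- Suppose that $A\notin\mathcal A^0$. Then $q_C(y^0)\le-1/(4n^5)$. Since $|y^0|\le n$, moving from $y^0$ to $y^*$ changes $q_C$ by at most $6nK^{-6}$. So (a) holds.
- Suppose that $A\in\mathcal A^0$. Then $Cy^0=0$. Since $\zeta^2=\mathrm i$,
$$q_C(y^*)=\mathrm i\rho^2\,q_C(Yw),\qquad\zeta Cy^*=\mathrm i\rho\,CYw .$$
Both are purely imaginary, and by (5.4) the second has norm at least $\gamma$. So (b) holds.

By Lemma 3.4, the tally distributions differ at some length at most $\gamma^{-80}=n^{O(\log n)}$. ■
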